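# A Short Proof of the Vector-valued Deville-Godefroy-Zizler Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a bounded below, order lower semi-continuous function from a Banach space into a Banach space ordered by a closed convex pointed cone. Finet, Quarta and Troestler proved that $f+g$ has a strong efficient solution for densely many $g$ in any complete convex cone of continuous, bounded below perturbations satisfying conditions of Deville-Godefroy-Zizler type. We give a short, self-contained proof of their theorem, with the same hypotheses and without scalarization. When the distance between perturbations dominates the uniform distance, the argument also shows that these $g$ form a residual set.

*Mathematics Subject Classification:* 46B40, 49J45, 90C29.

*Keywords and phrases:* Perturbed minimization, order lower semi-continuity, strong efficient solution, Deville-Godefroy-Zizler variational principle.

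## Introduction

A bounded below, lower semi-continuous function on a Banach space need not have a minimum, but a small perturbation of it does. The principles of Ekeland [6], Borwein-Preiss [3] and Deville-Godefroy-Zizler [5] say which perturbations suffice. For functions with values in an ordered Banach space, one asks for an efficient solution instead of a minimum.

Deville and Finet [4] extended the principle of [5] to quasi lower semi-continuous functions, for ordering cones with non-empty interior. Finet [7] treated lower semi-continuous functions with no condition on the interior. Finet, Quarta and Troestler then introduced order lower semi-continuity and proved the principle under this hypothesis, again with no condition on the interior [9, Theorem 27]. Theirs is the theorem we reprove.

Later work concerns equilibrium problems [8], cones with non-empty interior [1], and perturbations of Borwein-Preiss type [2, 13]. The simplest earlier proof of the full theorem that we know is the original one, although we have not had access to the texts of [1, 2, 8].

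Like the authors of [9], we add a series of bumps with shrinking supports. They center each bump by means of an $\varepsilon$-infimal point, found by a second recursion with summable errors. They then prove separately that the centers converge, that the limit is efficient, and that it is strongly efficient. Each of the last two points requires unwinding the construction and estimating three accumulated errors.

We work instead with nested sets of the form "ball minus cone" in the target space. The second recursion is replaced by translating one such set until it leaves the range of the function. Since the sets are nested, the construction never has to be unwound. Convergence, efficiency and strong efficiency all come from one localization statement. The proof quotes no earlier result, and uses neither the Hahn-Banach theorem nor the Baire theorem.

Section 1 contains the definitions and Section 2 the only lemma. In Section 3 we prove the principle (Theorem 3). We then obtain a residual set of perturbations, provided their distance dominates the uniform one (Corollary 6).

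## 1 Preliminaries and notation

Let $X$ and $Y$ be real Banach spaces and let $K\subset Y$ be a closed convex pointed cone, possibly with empty interior. We write $y\leqslant z$ for $z-y\in K$. A subset of $Y$ is *bounded below* if it lies in $a+K$ for some $a\in Y$, and a function is bounded below if its range is. Balls are open. The symbol $\mathrm{o}(1)$ denotes a sequence in $Y$ tending to $0$ in norm, and $\|g\|_\infty:=\sup_{x\in X}\|g(x)\|$.

**Definition 1** ([9]). A function $f:X\to Y$ is *order lower semi-continuous* (o-lsc) if $f(x)\leqslant f(x_n)+\mathrm{o}(1)$ whenever $x_n\to x$ and some sequence of the form $f(x_n)+\mathrm{o}(1)$ is non-increasing.

A point $\tilde x$ is an *efficient solution* of $\varphi:X\to Y$ if $\varphi(u)\leqslant\varphi(\tilde x)$ forces $u=\tilde x$. It is a *strong efficient solution* if, in addition, $\varphi(u_m)\to\varphi(\tilde x)$ forces $u_m\to\tilde x$. Both properties follow from

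$$\varphi(u_m)\leqslant\varphi(\tilde x)+\mathrm{o}(1)\quad\Longrightarrow\quad u_m\to\tilde x, \tag{1}$$

the first by taking $(u_m)$ constant. Property (1) is the sharper conclusion recorded in [9, Remark 30], and it is the one we prove.

A *complete convex cone* $(Z,\|\cdot\|_Z)$ of functions is a set of functions that is stable under addition and multiplication by positive scalars, and is complete for the distance given by a norm $\|\cdot\|_Z$ on its linear span.

## 2 Lower balls

For $y\in Y$ and $r>0$, we call

$$D(y,r):=\mathrm{B}_Y(y,r)-K=\{z\in Y: z\leqslant y+\xi\text{ for some }\xi\text{ with }\|\xi\|<r\}$$

a *lower ball*. If $z\in D(y,r)$, the triangle inequality gives two facts:

- **(a)** $D(z,s)\subset D(y,r)$ for all small $s>0$;
- **(b)** if $z'\leqslant z+\xi$ and $\|\xi\|\leqslant s$, then $z'\in D(y,r+s)$.

**Lemma 2.** *Let $C\subset Y$ be bounded below and let $v\in K\setminus\{0\}$. Every lower ball $D$ that meets $C$ contains a lower ball $W$ that misses $C$ and meets $C-v$.*

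PROOF. Write $D=D(y,r)$ and let $a$ be a lower bound of $C$. The sets $D-kv$, $k=0,1,2,\dots$, are lower balls contained in $D$. If they all met $C$, we would have $a\leqslant y+\xi_k-kv$ with $\|\xi_k\|<r$, hence $v\leqslant(y-a+\xi_k)/k\to0$. Since $K$ is closed and pointed, this would give $v=0$. So there is a first $k\geqslant1$ for which $W:=D-kv$ misses $C$, and then $W+v$ meets $C$. □

## 3 Vector-valued Deville-Godefroy-Zizler principle

**Theorem 3** (Finet, Quarta and Troestler). *Let $(Z,\|\cdot\|_Z)$ be a complete convex cone whose elements are continuous, norm bounded and bounded below functions from $X$ to $Y$. Assume that:*

*(i) $\|g\|_\infty\leqslant\|g\|_Z$ for $g\in Z$;*

*(ii) for $g\in Z$ and $x\in X$, the translate $\tau_xg:=g(\cdot-x)$ lies in $Z$ and has the same norm as $g$;*

*(iii) for $g\in Z$ and $\alpha\in\mathbb R$, the dilate $g(\alpha\,\cdot)$ lies in $Z$;*

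*(iv) $Z$ contains a function $-be$, where $e\in K\setminus\{0\}$ and $b:X\to\mathbb R$ is continuous and bounded, with bounded support and $b(0)>0$.*

*If $f:X\to Y$ is o-lsc and bounded below, then for a dense set of $g\in Z$ the function $\varphi=f+g$ satisfies (1) at some point $\tilde x$. In particular, $\tilde x$ is a strong efficient solution of $f+g$.*

PROOF. Fix $g_0\in Z$ and $r_0>0$. We look for $g$ with $\|g-g_0\|_Z\leqslant r_0$. Take any $y_0\in(f+g_0)(X)$.

*Step 1: nested lower balls.* Let $n\geqslant1$, and suppose that $g_{n-1}\in Z$, $r_{n-1}>0$ and $y_{n-1}\in(f+g_{n-1})(X)$ are given. Dilating $-be$ and multiplying it by a small positive number, we get $h_n\in Z$ with

$$\|h_n\|_Z\leqslant r_{n-1}/2,\qquad -h_n(0)\in K\setminus\{0\},\qquad h_n=0\text{ outside }\mathrm{B}_X(0,1/n).$$

Lemma 2, with $v=-h_n(0)$, gives a lower ball $W_n\subset D(y_{n-1},r_{n-1})$ that misses the range of $f+g_{n-1}$ and contains a point $y_n:=(f+g_{n-1})(x_n)+h_n(0)$, where $x_n\in X$. Put $g_n:=g_{n-1}+\tau_{x_n}h_n\in Z$, so that $y_n=(f+g_n)(x_n)$. By (a), choose $0<r_n\leqslant r_{n-1}/2$ with

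$$D(y_n,3r_n)\subset W_n\subset D(y_{n-1},r_{n-1}). \tag{2}$$

The function $f+g_n$ can take a value in $W_n$ only where it differs from $f+g_{n-1}$. Hence

$$(f+g_n)(u)\in W_n\quad\Longrightarrow\quad\|u-x_n\|<1/n. \tag{3}$$

This completes the recursion. Since $\sum_{i>n}\|\tau_{x_i}h_i\|_Z\leqslant r_n$, the sequence $(g_n)$ converges to some $g\in Z$, and each remainder $g-g_n=\sum_{i>n}\tau_{x_i}h_i$ lies in $Z$. By (i),

$$\|g-g_n\|_\infty\leqslant\|g-g_n\|_Z\leqslant r_n\qquad(n\geqslant0). \tag{4}$$

Put $\varphi:=f+g$.

*Step 2: localization.* We claim that $(x_n)$ converges to a point $\tilde x$ and that

$$\varphi(u_m)\leqslant y_m+\mathrm{o}(1)\quad\Longrightarrow\quad u_m\to\tilde x. \tag{5}$$

Let $(u_m)$ satisfy the left-hand side and fix $n\geqslant1$. For large $m$, (4) gives $(f+g_n)(u_m)\leqslant y_m+\eta_m$ with $\|\eta_m\|\leqslant2r_n$, while (2) gives $y_m\in D(y_n,r_n)$. By (b), $(f+g_n)(u_m)\in D(y_n,3r_n)\subset W_n$. So, by (3),

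$$\|u_m-x_n\|<1/n\quad\text{for all large }m.$$

This applies to $u_m=x_m$, because $\varphi(x_m)=y_m+\mathrm{o}(1)$ by (4). Thus $(x_m)$ is a Cauchy sequence, and its limit $\tilde x$ satisfies $\|\tilde x-x_n\|\leqslant1/n$. For any $(u_m)$ as above we get $\limsup_m\|u_m-\tilde x\|\leqslant2/n$ for every $n$, which proves (5).

*Step 3: semi-continuity.* By (2), $y_n\leqslant y_{n-1}+\xi_n$ with $\|\xi_n\|<r_{n-1}$. The series $\sum\xi_i$ converges, and the sequence

$$y_n+\sum_{i>n}\xi_i-g(\tilde x)$$

is non-increasing. It has the form $f(x_n)+\mathrm{o}(1)$, because (4) and the continuity of $g$ give $y_n=f(x_n)+g(\tilde x)+\mathrm{o}(1)$. Since $f$ is o-lsc, $f(\tilde x)\leqslant f(x_n)+\mathrm{o}(1)$, that is,

$$\varphi(\tilde x)\leqslant y_n+\mathrm{o}(1).$$

Together with (5), this gives (1). □

**Remark 4.** Localizing by a small bump is the idea of [5]. The series of bumps and the correction by $\sum_{i>n}\xi_i$ in Step 3 come from [9]. Sets of the form $\mathrm{B}_Y(y,r)-K$ also occur there, in the definition of $\varepsilon$-infimal points. Lemma 2 takes the place of [9, Proposition 26] and uses the closedness and pointedness of $K$ in the same way. Translating a fixed set along a direction until it loses contact with another is a discrete form of the construction behind the Gerstewitz functional [10].

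**Remark 5.** Lower bounds enter only through Lemma 2, whose proof still works if $a$ is replaced by a norm bounded sequence $(a_k)$. It is therefore enough to assume that $f(X)\subset M+K$ for some norm bounded set $M$, and the elements of $Z$ need not be bounded below. For instance, if $K\neq\{0\}$, one may take for $Z$ the Banach space of all bounded Lipschitz maps from $X$ to $Y$, with the norm $\|g\|_\infty+\operatorname{Lip}(g)$.

We end with a consequence of the proof which is not stated in [9]. For other genericity results, with cones of non-empty interior, see [14].

We use the Banach-Mazur game, as Kenderov and Revalski [12] did for scalar problems. Two players alternately choose non-empty open sets $U_1\supset V_1\supset U_2\supset V_2\supset\cdots$ in a topological space. A set $A$ is residual if and only if the second player has a strategy ensuring $\bigcap_nV_n\subset A$ [11, Theorem 8.33].

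**Corollary 6.** *Under the hypotheses of Theorem 3, suppose that $\|g-g'\|_\infty\leqslant\|g-g'\|_Z$ for all $g,g'\in Z$. (If $Z$ is a vector space, this is (i).) Then the set of $g\in Z$ for which $f+g$ satisfies (1) at some point is residual in $Z$.*

PROOF. Given $U_n$, the second player picks $p_n\in U_n$. In the first round she also sets $y_0:=(f+p_1)(0)$ and $r_0:=1$. She performs stage $n$ of Step 1 with $p_n$ in place of $g_{n-1}$. She takes $\|h_n\|_Z$ so small that $g_n\in U_n$ whatever $x_n$ is, and $r_n$ so small that $V_n:=\mathrm{B}_Z(g_n,r_n)\subset U_n$. She plays $V_n$.

Lemma 2 applies at each stage, because the range of $f+p_n$ meets $D(y_{n-1},r_{n-1})$. This is clear for $n=1$. For $n\geqslant2$ we have $p_n\in V_{n-1}$, so $\|(f+p_n)(x_{n-1})-y_{n-1}\|<r_{n-1}$.

Thus (2) and (3) hold, and every $g\in\bigcap_nV_n$ satisfies (4) for $n\geqslant1$. Steps 2 and 3 apply to $f+g$ unchanged. □
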